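# Tight Cube-Root Bounds for Sampling Random Walk Destinations in Simple Networks of Small Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Das Sarma, Nanongkai, Pandurangan and Tetali showed that the destination of an $\ell$-step random walk in an $n$-node network of diameter $D$ can be sampled in $\tilde O(\sqrt{\ell D})$ CONGEST rounds. This bound is regarded as optimal, but the matching lower bound is proved on multigraphs. We determine how far it can be improved on simple graphs of small diameter.

For $\ell$ polynomial in $n$, we sample the destination exactly in $\tilde O((\ell D)^{1/3}+D)$ rounds with high probability. For every $3\le D\le\sqrt\ell$, we construct simple graphs of diameter at most $D$ and size polynomial in $\ell$ on which $\Omega((\ell D)^{1/3}/\log n)$ rounds are necessary, even for approximate sampling with shared randomness. If the diameter is known to be at most two, polylogarithmically many rounds suffice.

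The same authors asked whether their $\tilde O(\sqrt{k\ell D}+k)$ bound for $k$ independent walks is tight. For $k\le\sqrt\ell$ and $\log\ell\le D\le\sqrt\ell$, we show that the worst-case complexity of sampling the $k$ destinations, over simple graphs of size polynomial in $\ell$, is $\tilde\Theta(((k+D)\ell)^{1/3})$.

## 1 Introduction

Many network algorithms sample a node by running a random walk. Passing a token takes $\ell$ rounds for a walk of length $\ell$. Das Sarma, Nanongkai, Pandurangan and Tetali [DNPT] reduced this to $\tilde O(\sqrt{\ell D})$ rounds by preparing short walks in parallel and stitching them together. Nanongkai, Das Sarma and Pandurangan [NDP] proved a lower bound of $\Omega(\sqrt{\ell D})$.

In this paper we show that on simple graphs of diameter between $3$ and $\sqrt\ell$, the right exponent is $1/3$. This requires both a faster algorithm and a different lower bound.

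### 1.1 Distributed Computing

The network is a connected, undirected, unweighted, simple graph $G=(V,E)$ with $n$ nodes. Each node initially knows its own $O(\log n)$-bit ID and the IDs of its neighbors. In each synchronous round, $O(\log n)$ bits can cross each edge in each direction. As in [DNPT], local computation is free, and nodes may sample from arbitrary distributions. Our algorithm uses only private randomness.

### 1.2 Problems

We are given a length $\ell$ and $k$ sources, not necessarily distinct. Consider independent simple random walks of length $\ell$ from the sources. The following problems are from [DNPT].

1. **$k$-RW-DoS:** each destination outputs the ID of its source.
2. **$k$-RW-SoD:** each source outputs the ID of its destination.
3. **$k$-RW-pos:** each node outputs its positions in each walk.

An algorithm is *exact* if its joint output has exactly the required distribution. A *$T$-round approximate* algorithm stops within $T$ rounds, and its joint output is within total variation distance $1/10$ of that distribution. Truncating an exact algorithm that takes $T$ rounds with high probability gives a $T$-round approximate one.

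### 1.3 Motivation

The lower bound of [NDP] uses edge multiplicities to push the walk along a hidden path. Such a drift needs multiplicities that grow geometrically along the path. As noted in [NDP], subdividing the edges makes the graph simple. However, $n$ then becomes exponential in $\ell$, and the bound is only polylogarithmic in $n$.

This obstacle is inherent. On a simple graph, the Varopoulos–Carne bound [Car] confines the walk to distance $O(\sqrt{\ell\log n})$ with high probability. The underlying fact is that $x^\ell$ is well approximated on $[-1,1]$ by a polynomial of degree $\tilde O(\sqrt\ell)$ [SV]. Evaluating that polynomial gives an approximate sampler for one walk in $\tilde O(\sqrt\ell+D)$ rounds. The question is therefore whether a small diameter, the case that motivates [DNPT], allows one to go below $\sqrt\ell$.

**Notation.** We write $D$ for the diameter, $d_x$ for the degree of $x$, and $P$ for the transition matrix. The notation $\tilde O$ hides powers of $\log n$, and $\log$ has base two. We assume $k,\ell\le n^{O(1)}$ throughout.

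### 1.4 Our Results

**A faster algorithm.**

**Theorem 1.1.** *On simple graphs, for $k,\ell\le n^{O(1)}$, the problems $k$-RW-DoS and $k$-RW-SoD can be solved exactly in*
$$\tilde O\big(((k+D)\ell)^{1/3}+k+D\big)$$
*rounds with high probability. If the nodes are promised that $D\le2$, then $\tilde O(k)$ rounds suffice.*

We keep the stitching framework, but replace the short walks by linear sketches of their destination distributions. Sketches for walks of length $\lambda$ can be prepared in about $\sqrt\lambda$ rounds, and about $\sqrt\lambda$ of them can be prepared together.

**Matching lower bounds.** Both of the following hold even with shared randomness.

**Theorem 1.2.** *For all sufficiently large $\ell$ and all $3\le D\le\sqrt\ell$, there is a family of simple graphs with $n=\ell^{\Theta(1)}$ nodes and diameter at most $D$ on which every approximate algorithm for $1$-RW-DoS or $1$-RW-SoD needs $\Omega((\ell D)^{1/3}/\log n)$ rounds.*

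**Theorem 1.3.** *For all sufficiently large $\ell$ and all $1\le k\le\sqrt\ell$, there is a family of simple graphs with $n=\ell^{\Theta(1)}$ nodes and diameter at most $\log\ell$ on which every approximate algorithm for $k$-RW-DoS or $k$-RW-SoD needs $\Omega((k\ell)^{1/3}/\log^2n)$ rounds.*

Thus Theorem 1.1 is optimal, up to polylogarithmic factors, for one walk when $3\le D\le\sqrt\ell$. It is also optimal for $k\le\sqrt\ell$ walks when $\log\ell\le D\le\sqrt\ell$.

The difficulty in Theorem 1.2 is that an unbiased walk advances only $\sqrt r$ places along a chain of pointers in $r$ moves. Ordinary pointer chasing therefore loses a square root. We hide which direction is forward, so that the algorithm also advances only diffusively.

**Remark.** The improvement does not extend to the third problem. With private randomness, $1$-RW-pos needs $\Omega(\sqrt\ell/\log n)$ rounds on a tree of diameter three (Proposition 5.1).

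### 1.5 Related Work

Stitching originates in the streaming algorithm of [DGP]. Work following [DNPT] has treated amortized message complexity [DMP], mixing times [MP], and massively parallel computation [LMOS]. We know of no earlier CONGEST algorithm with an exponent of $\ell$ below $1/2$ on all simple graphs of small diameter.

Our algorithm draws on several known ideas.

- The sketch is a form of precision sampling [AKO]. Its Poisson process plays the role of coordinate duplication in the perfect samplers of Jayaram and Woodruff [JW].
- Computing a matrix function from a few linear systems follows Orecchia, Sachdeva and Vishnoi [OSV].
- Distributed Laplacian solvers with $n^{o(1)}$ overhead appear in [FGL+, ALH+]. We need a local version that can be pipelined, and we prove one here. It uses an additive multilevel preconditioner in the style of [BPX], a chain of decreasing regularizers as in [KLM+], and an entropy estimate in the style of [BDKY].

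Our lower-bound networks descend from [PR, DHK+]. The use of a clique of hubs for diameter three, and of common neighbors for diameter two, follows [LPP]. The idea of turning diameter into a limit on two-party rounds is from [NDP]. We combine it with the lifting theorem of [CFK+] and an exploration argument of the kind used in [GR].

## 2 Algorithm for $k$-RW-DoS and $k$-RW-SoD

We assume that $n$ exceeds a suitable constant, since otherwise one node can collect the graph. Put
$$N=2^{\lceil\log n\rceil^2},\qquad b=3\log N .$$
A quantity is *negligible*, written $\mathrm{negl}$, if it is $N^{-\Omega(1)}$. It remains negligible when multiplied by $n^{O(1)}$. Transmitted numbers have $O(b)$ bits, so sending one takes $\tilde O(1)$ rounds.

**A slower algorithm.** The algorithm of [DNPT] spends $\tilde O(\lambda)$ rounds preparing walks of length about $\lambda$. It then joins $\ell/\lambda$ of them at a cost of $O(D)$ each. The joining points are called *connectors*. If preparation took only $\tilde O(\sqrt\lambda)$ rounds, balancing $\sqrt\lambda$ against $\ell D/\lambda$ would give $(\ell D)^{1/3}$.

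Only one node is the connector at any given step of a walk. The samples that different nodes prepare for that step may therefore be arbitrarily correlated. We exploit this as follows.

**Sketches.** To *draw a sketch*, each node $y$ independently generates *tickets*. Their *positions* $u_t$ form a Poisson process of rate $\rho=1/(64b)$ on $(0,N]$. Each ticket $t$ has an independent uniform *label* $\sigma_t\in\{-1,1\}^b$. For a probability vector $p$ on the nodes, define
$$\xi_y=\sum_{t\text{ owned by }y}\frac{\sigma_t}{u_t},\qquad Z(p)=\sum_y p_y\,\xi_y\in\mathbb R^b .$$
Except with negligible probability, every node has at most $N^2$ tickets and all positions exceed $1/N$. In that case $\|\xi_y\|_\infty\le N^3$ for all $y$.

Let $\Sigma_y$ be the set of labels that occur on a ticket of $y$ and on no other ticket. These sets are disjoint. Define
$$\Psi(z)=\max\{0,\tfrac12-\|z\|_\infty\}.$$
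For any $z$, at most one label $\sigma$ has $\Psi(z-\sigma)>0$.

Each of the $b$ coordinates of $\xi$ is a vector indexed by the nodes. Multiplying these vectors by $P^\lambda$ gives every node $x$ the value $Z(P^\lambda(x,\cdot))$. We do this approximately with a procedure MULTIPLY, specified in Lemma 3.2. The procedure *flags* any vector whose result it cannot certify.

**Faster algorithm.** In $O(k+D)$ rounds, build a BFS tree, number the walks, and announce $n$, $k$, $\ell$ and the sources. Let
$$q=\lceil\ell^{1/3}(k+D)^{-2/3}\rceil ,$$
where the depth of the tree may be used in place of $D$. Under the promise $D\le2$, take $q=1$ instead. Write $\ell=\lambda_1+\dots+\lambda_q$ with each $\lambda_i\in\{\lfloor\ell/q\rfloor,\lceil\ell/q\rceil\}$. Let $\delta=1/(k\ell n^3)$, and let $\kappa$ be the number in Lemma 3.1.

> **Algorithm SKETCH-AND-STITCH**
>
> **Phase 1: Prepare sketches.** For each walk $j$ and each $i\le q$, draw $\lceil b/\kappa\rceil$ independent sketches. Use MULTIPLY to apply $P^{\lambda_i}$ to them.
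>
> **Phase 2: Stitch.** The first connector of each walk is its source. For $i=1,\dots,q$, do the following for all walks $j$ in parallel.
>
> 1. For each sketch of the pair $(j,i)$, the current connector takes its computed value $\tilde Z$ and proposes label $\sigma$ with probability $\Psi(\tilde Z-\sigma)$. With the remaining probability it proposes nothing.
> 2. Broadcast the proposals. By counting tickets up the tree, find which proposals lie in some $\Sigma_y$ of their sketch.
> 3. The owner $y$ of the first such proposal is announced as the next connector. If there is none, fail.
>
> **Phase 3: Check.** For each step $x\to y$ made in iteration $i$, use MULTIPLY to apply $P^{\lambda_i}$ to the indicator vector of $y$. Fail if the entry at $x$ is below $2\delta$, or if any vector in Phase 1 or 3 was flagged. Also fail, independently, with probability $n^{-2}$. If there was no failure, the last connectors are the destinations.
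>
> **Repair.** After a failure, the root collects the graph. Let $\mu(\mathbf y)$ be the true probability of the tuple of destinations $\mathbf y$. Let $\nu(\mathbf y)$ be the probability that Phases 1–3 succeed and return $\mathbf y$. The root samples $\mathbf y$ with probability proportional to $\mu(\mathbf y)-\nu(\mathbf y)$ and announces it.

All source–destination pairs are announced, so the algorithm solves both problems.

## 3 Analysis of SKETCH-AND-STITCH

We first state three lemmas and deduce Theorem 1.1. Their proofs follow in the subsections.

The first lemma says that a sketch yields an almost unbiased sample and varies smoothly with $p$. Let
$$H(p,p')=\sum_y\big(\sqrt{p_y}-\sqrt{p'_y}\big)^2 .$$
Call a random vector an *estimate* of $Z(p)$ if, except with negligible probability, it is within $O(1/N)$ of $Z(p)$ in every coordinate.

**Lemma 3.1 (Sketch Lemma).** *There is $\kappa=\kappa(n)$, with $\Omega(1/b)\le\kappa\le1$, such that the following holds on any set of at most $2n$ nodes. For all probability vectors $p,p'$, all estimates $\tilde Z,\tilde Z'$ of $Z(p),Z(p')$, and every node $y$,*
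$$\mathbb E\sum_{\sigma\in\Sigma_y}\Psi(\tilde Z-\sigma)=\kappa p_y\pm\mathrm{negl},\tag{1}$$
$$\mathbb E\sum_{\sigma\in\Sigma_y}\big(\Psi(\tilde Z-\sigma)-\Psi(\tilde Z'-\sigma)\big)^2\le O\Big(\big(\sqrt{p_y}-\sqrt{p'_y}\big)^2+(p_y+p'_y)H(p,p')\Big)+\mathrm{negl}.\tag{2}$$

In the second lemma, it is essential that $h$ is added to $\sqrt\lambda$ rather than multiplied by it.

**Lemma 3.2.** *Let $1\le\lambda\le\ell$. Given $h$ vectors $v$, of which each node holds its own entries, MULTIPLY approximates all the vectors $P^\lambda v$ in $\tilde O(\sqrt\lambda+h)$ rounds. Under the promise $D\le2$ it takes $\tilde O(h)$ rounds. It begins with a randomized setup that does not depend on the vectors, and then treats each vector separately and deterministically. Moreover:*

1. *The result for an unflagged vector always has entrywise error at most $1/N$.*
2. *Except with negligible probability, the setup is such that no vector with $\|v\|_\infty\le N^3$ is flagged.*

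**Lemma 3.3.** *SKETCH-AND-STITCH is well defined and exact. It enters Repair with probability $O(n^{-2})$.*

*Proof of Theorem 1.1.* Phases 1 and 3 multiply $\tilde O(kq)$ vectors, using at most two values of $\lambda$. By Lemma 3.2 they take $\tilde O(\sqrt{\ell/q}+kq+D)$ rounds. With pipelining, each iteration of Phase 2 takes $\tilde O(k+D)$ rounds. The total is
$$\tilde O\big(\sqrt{\ell/q}+q(k+D)\big)=\tilde O\big(((k+D)\ell)^{1/3}+k+D\big).$$
If $D\le2$ and $q=1$, the total is $\tilde O(k)$. Lemma 3.3 completes the proof. ∎

### 3.1 Correctness (Proof of Lemma 3.3)

Fix any outcome of the setups of MULTIPLY. For the analysis, replace the result of each flagged vector by its exact value. This does not affect executions without flags.

After this replacement, the values used in Phase 2 are estimates, and different sketches are independent. Consider iteration $i$ at connector $x$, and let $p=P^{\lambda_i}(x,\cdot)$. By (1), each sketch yields owner $y$ with probability $\kappa p_y\pm\mathrm{negl}$. The probability that none of the $\lceil b/\kappa\rceil$ sketches yields an owner is therefore negligible. The next connector is $y$ with probability at most $p_y+\mathrm{negl}$.

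A step that passes Phase 3 has $p_y\ge2\delta-1/N\ge\delta$. For such a step, $p_y+\mathrm{negl}\le(1+\mathrm{negl})p_y$. Hence the probability of succeeding with prescribed connectors $x_{j,i}$ is at most
$$(1-n^{-2})(1+\mathrm{negl})^{kq}\prod_{j,i}P^{\lambda_i}(x_{j,i-1},x_{j,i})\le\prod_{j,i}P^{\lambda_i}(x_{j,i-1},x_{j,i}).$$
Sum over the intermediate connectors and average over the setups. This gives $\nu\le\mu$ pointwise, so Repair is well defined. It is entered with probability $\sum_{\mathbf y}(\mu(\mathbf y)-\nu(\mathbf y))$. The output distribution is thus $\nu+(\mu-\nu)=\mu$.

Flags and missing owners have negligible probability. An unflagged step can fail its check only if $p_y<3\delta$. The probability of making any such step is at most $kqn(3\delta+\mathrm{negl})=O(n^{-2})$. The final coin adds $n^{-2}$. ∎

### 3.2 Analysis of a Sketch (Proof of Lemma 3.1)

We may replace $\tilde Z,\tilde Z'$ by $Z=Z(p)$ and $Z'=Z(p')$. Indeed, $\Psi$ is bounded and 1-Lipschitz, and at most four labels contribute to the change.

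We may then sum over all tickets of $y$ instead of over $\Sigma_y$. The expected number of pairs of tickets with equal labels is at most $(nN)^22^{-b}$, which is negligible.

We use the Mecke formula [LP]. For a Poisson process $\mathcal T$ with intensity measure $\omega$ and a nonnegative function $F$, it states that
$$\mathbb E\sum_{t\in\mathcal T}F(t,\mathcal T\setminus\{t\})=\int\mathbb E F(t,\mathcal T)\,d\omega(t).$$

**Proof of (1).** The left side becomes
$$\rho\int_0^N\mathbb E\,\Psi\big(Z+(p_y/u-1)\sigma\big)\,du,\tag{3}$$
where $\sigma$ is uniform and independent of $Z$. If $|p_y/u-1|\ge1/2$, then for each $Z$ at most one $\sigma$ makes $\Psi$ positive. These values of $u$ contribute at most $N2^{-b}$. Substituting $w=p_y/u$ in the rest gives
$$p_y\cdot\rho\int_{1/2}^{3/2}\mathbb E\,\Psi\big(Z+(w-1)\sigma\big)\,\frac{dw}{w^2}.\tag{4}$$

Give a ticket $t$ of node $x$ the *weight* $w_t=p_x/u_t$, so that $Z=\sum_tw_t\sigma_t$. The weights above $1/N$ form a Poisson process with intensity $\sum_x\rho p_x\,dw/w^2=\rho\,dw/w^2$. Their contribution $Z^*$ to $Z$ therefore has a distribution that does not depend on $p$.

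The smaller positive weights have intensity at most $\rho\,dw/w^2$, so $\mathbb E\|Z-Z^*\|_2^2\le b\rho/N$. We can thus replace $Z$ by $Z^*$ in (4) with negligible error. Define $\kappa$ to be the resulting coefficient of $p_y$. Clearly $\kappa\le1$.

Some weight exceeds $1$ with probability at most $\rho$. The weights in $(1/N,1]$ contribute a vector with expected squared norm at most $b\rho=1/64$. Hence $\|Z^*\|_\infty\le1/4$ with probability at least $1/2$. In that case $\Psi\ge1/8$ whenever $|w-1|\le1/8$. This gives $\kappa=\Omega(\rho)=\Omega(1/b)$.

**Proof of (2).** For distinct $a,a'\ge0$ we have
$$\int_{a/2}^\infty\min\Big\{1,\frac{(a-a')^2}{u^2}\Big\}\,du\le\frac{2(a-a')^2}{\max\{a,|a-a'|\}}\le12\big(\sqrt a-\sqrt{a'}\big)^2.\tag{5}$$
The last step uses $(\sqrt a+\sqrt{a'})^2\le2(a+a')\le6\max\{a,|a-a'|\}$.

By the Mecke formula, the left side of (2) becomes
$$\rho\int_0^N\mathbb E\Big[\Psi\big(Z+(p_y/u-1)\sigma\big)-\Psi\big(Z'+(p'_y/u-1)\sigma\big)\Big]^2du .$$
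By symmetry, it suffices to bound the part where the first $\Psi$ is positive. As in (3), we may restrict to $2p_y/3<u<2p_y$. Positivity then implies $\|Z\|_\infty<1$, and the squared difference is at most
$$2\min\{1,(p_y-p'_y)^2/u^2\}+2\min\{1,\|Z-Z'\|_2^2\}.$$
By (5), the first term contributes $O((\sqrt{p_y}-\sqrt{p'_y})^2)$. The range of $u$ has length at most $2p_y$, so it remains to show that
$$\mathbb E\big[\mathbf 1\{\|Z\|_\infty<1\}\min\{1,\|Z-Z'\|_2^2\}\big]\le O(H(p,p'))+\mathrm{negl}.\tag{6}$$

Condition on the positions of all tickets. Suppose some $w_t$ exceeds $1$. In each coordinate, at most one of the two signs of that ticket puts $Z$ in $(-1,1)$. So the indicator is nonzero with probability at most $2^{-b}$.

Otherwise, let $w'_t$ denote the weights under $p'$. The conditional expectation is at most
$$\min\Big\{1,b\sum_t(w_t-w'_t)^2\Big\}\le b\sum_{t:\,w_t\le1}\min\{1,(w_t-w'_t)^2\}.$$
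A ticket of $x$ has $w_t\le1$ exactly when $u_t\ge p_x$. By (5), the right side has expectation at most $12b\rho H(p,p')$. This proves (6). ∎

### 3.3 Solving Many Linear Systems

In this subsection we work on the bipartite double cover of $G$. It has two copies of each node, and each copy is adjacent to the opposite copies of the node's neighbors. The network simulates it with constant overhead. Here $P$, $E$ and $d_x$ refer to the cover, which need not be connected.

Let $\Delta$ be the diagonal matrix of degrees. For $1/\ell\le\alpha\le1$, define
$$L_\alpha=\Delta\big((1+\alpha)I-P\big),\qquad R_\alpha=\alpha L_\alpha^{-1}\Delta,$$
$$\mathcal E_\alpha(f)=f^\top L_\alpha f=\sum_{xx'\in E}(f(x)-f(x'))^2+\alpha\sum_xd_xf(x)^2 .$$
The matrix $R_\alpha$ is stochastic and satisfies $d_xR_\alpha(x,y)=d_yR_\alpha(y,x)$.

**Lemma 3.4.** *Let $\alpha=2^{-J}\ge1/\ell$ for an integer $J\ge0$, and let $c$ be a constant. We can apply $R_\alpha$ to $h$ vectors with entries at most $N^c$ in absolute value, with entrywise error $N^{-c}$, in $\tilde O(\alpha^{-1/2}+h)$ rounds. If $D\le2$, then $\tilde O(h)$ rounds suffice. The setup and the flags behave as in Lemma 3.2.*

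We will build an approximate inverse of $L_\alpha$ from sketches of the rows of $R_\alpha$. In the next three claims, $\alpha$ is fixed, $R=R_\alpha$, and $R_x=R(x,\cdot)$.

**Claim 3.5.** *For every node $y$, both*
$$\sum_{xx'\in E}\big(\sqrt{R_x(y)}-\sqrt{R_{x'}(y)}\big)^2\quad\text{and}\quad\sum_{xx'\in E}\big(R_x(y)+R_{x'}(y)\big)H(R_x,R_{x'})$$
*are $O(\alpha d_y\log n)$.*

*Proof.* Restrict to the component of $y$, where $g(x)=R_x(y)$ is positive. We have $\Delta(I-P)g=\alpha d_y(e_y-R_y)$, where $e_y$ is the indicator vector of $y$. Since $(\sqrt a-\sqrt{a'})^2\le(a-a')(\ln a-\ln a')$, the first sum is at most
$$(\ln g)^\top\Delta(I-P)g=\alpha d_y\Big(\ln g(y)+\sum_xR_y(x)\ln\frac1{g(x)}\Big)\le\alpha d_y\ln\sum_x\frac{d_x}{d_y}.$$
Here we used $g(y)\le1$, Jensen's inequality, and $R_y(x)/g(x)=d_x/d_y$.

For the second sum, put $\eta(x)=\sum_{x'}P(x,x')H(R_x,R_{x'})$. By reversibility the sum equals $d_y(R\eta)(y)$. Let $S(x)$ be the entropy of $R_x$ in nats. The distribution $R_x$ is a mixture:
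$$R_x=\frac\alpha{1+\alpha}e_x+\frac1{1+\alpha}\sum_{x'}P(x,x')R_{x'}.$$
The entropy of a mixture equals the average entropy of its components plus their average Kullback–Leibler divergence from the mixture. This divergence is at least $H$. Hence $(1+\alpha)S\ge PS+\eta$ pointwise. Applying the nonnegative matrix $R$ gives $R\eta\le\alpha S\le\alpha\ln(2n)$. ∎

For a family $\mathcal F$ of functions on the nodes, define
$$M(\mathcal F)=\sum_{0\ne f\in\mathcal F}\frac{ff^\top}{\mathcal E_\alpha(f)}.$$
If the functions have disjoint supports, then each edge meets at most two supports. So $\mathcal E_\alpha(\sum_fa_ff)\le2\sum_fa_f^2\mathcal E_\alpha(f)$ for all coefficients $a_f$. The matrix with columns $L_\alpha^{1/2}f/\sqrt{\mathcal E_\alpha(f)}$ therefore has squared norm at most $2$. Equivalently,
$$M(\mathcal F)\preceq2L_\alpha^{-1}.\tag{7}$$

Now draw a sketch, and suppose each node $x$ has an estimate $\tilde Z_x$ of $Z(R_x)$. Set $\phi_\sigma(x)=\Psi(\tilde Z_x-\sigma)$. These functions have disjoint supports. We call $\mathcal F=\{\phi_\sigma\}$ a *family at scale $\alpha$*.

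**Claim 3.6.** *There is $\gamma=\Omega(\kappa^2/\log n)$, independent of $\alpha$, such that $\mathbb E M(\mathcal F)\succeq\gamma\,\alpha L_\alpha^{-1}\Delta L_\alpha^{-1}$.*

*Proof.* For every $y$,
$$\mathbb E\sum_{\sigma\in\Sigma_y}\mathcal E_\alpha(\phi_\sigma)=O(\alpha d_y\log n).$$
For the edge terms, this follows from (2) and Claim 3.5. For the node terms, it follows from (1), $\phi_\sigma^2\le\phi_\sigma$, and $\sum_xd_xR_x(y)=d_y$.

Fix a unit vector $z$. By (1), $\mathbb E\sum_{\sigma\in\Sigma_y}z^\top\phi_\sigma=\kappa(R^\top z)_y\pm\mathrm{negl}$. The Cauchy–Schwarz inequality, with zero functions omitted, gives
$$\mathbb E\sum_{\sigma\in\Sigma_y}\frac{(z^\top\phi_\sigma)^2}{\mathcal E_\alpha(\phi_\sigma)}\ge\frac{\kappa^2(R^\top z)_y^2}{O(\alpha d_y\log n)}-\mathrm{negl}.$$
The sets $\Sigma_y$ are disjoint, so summing over $y$ yields
$$z^\top\mathbb EM(\mathcal F)z\ge\Omega\Big(\frac{\kappa^2}{\alpha\log n}\Big)\,z^\top R\Delta^{-1}R^\top z-\mathrm{negl}.$$
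The symmetric matrix $\Delta^{1/2}R\Delta^{-1/2}$ has eigenvalues at least $\alpha/3$. Thus $z^\top R\Delta^{-1}R^\top z\ge\alpha^2/(9n)$, which absorbs the negligible term. Finally, $R\Delta^{-1}R^\top=\alpha^2L_\alpha^{-1}\Delta L_\alpha^{-1}$. ∎

Multiplying by $M(\mathcal F)$ requires a sum over the support of each $\phi_\sigma$. These supports may be disconnected or have large diameter, so we first cut them into pieces.

**Claim 3.7.** *In $\tilde O(\alpha^{-1/2})$ rounds we can compute a family $\mathcal F'$ such that, except with negligible probability,*
$$\Omega(b^{-3})\,M(\mathcal F)\preceq M(\mathcal F')\preceq2b\,L_\alpha^{-1},$$
*and $M(\mathcal F')$ can be applied to $h$ vectors in $\tilde O(\alpha^{-1/2}+h)$ rounds. If $D\le2$, the two running times are $\tilde O(1)$ and $\tilde O(h)$.*

*Proof.* Let $r=\lceil\alpha^{-1/2}\rceil$, and let $V_\sigma$ be the support of $\phi_\sigma$. Take the disjoint union of the subgraphs induced by the sets $V_\sigma$, and measure distances in it.

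We use exponential-shift clustering [MPX, MPVX] with shifts of mean $4r$. It is a BFS with delayed starts and takes $\tilde O(r)$ rounds. Except with negligible probability, every cluster has a spanning tree of depth $O(rb)$. Any fixed ball of radius $r$ lies within one cluster with probability at least $1/2$.

Run this clustering $b$ times independently. Except with negligible probability, every ball of radius $r$ lies within a cluster of some run. For each cluster $C\subseteq V_\sigma$ of each run, and for $x\in V_\sigma$, set
$$\tau_C(x)=\min\{1,\operatorname{dist}(x,V_\sigma\setminus C)/r\},\qquad\theta_C=\frac{\tau_C}{\sum_{C'}\tau_{C'}},\qquad\phi_C=\theta_C\phi_\sigma .$$
All these functions are zero outside $C$. They can be computed by a BFS of depth $r$ from the cluster boundaries. Let $\mathcal F'=\{\phi_C\}$. The upper bound follows by applying (7) to each run.

The denominator of $\theta_C$ is at least $1$, and an edge meets at most $2b$ clusters. So $\theta_C$ changes by $O(b/r)$ along an edge inside $V_\sigma$. On such an edge,
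$$(\phi_C(x)-\phi_C(x'))^2\le2(\phi_\sigma(x)-\phi_\sigma(x'))^2+O(b^2\alpha)\,\phi_\sigma(x)^2 .$$
For edges leaving $V_\sigma$ and for the node terms, use $0\le\phi_C\le\phi_\sigma$. Summing gives
$$\sum_{C\subseteq V_\sigma}\mathcal E_\alpha(\phi_C)=O(b^3)\,\mathcal E_\alpha(\phi_\sigma).$$
Since $\phi_\sigma=\sum_{C\subseteq V_\sigma}\phi_C$, Cauchy–Schwarz gives, for every $z$,
$$\frac{(z^\top\phi_\sigma)^2}{\mathcal E_\alpha(\phi_\sigma)}\le O(b^3)\sum_{C\subseteq V_\sigma}\frac{(z^\top\phi_C)^2}{\mathcal E_\alpha(\phi_C)}.$$
This proves the lower bound.

Each cluster computes its energy and its $h$ inner products by a pipelined convergecast, and broadcasts them on its tree. The trees of one run are disjoint, so this takes $\tilde O(r+h)$ rounds.

If $D\le2$, take $\mathcal F'=\mathcal F$ and communicate directly in $G$. Each node has at most two labels, one per copy, and sends them to its neighbors. For each label it hears or holds, a node replies with the smallest ID holding that label in its closed neighborhood.

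As $D\le2$, every holder of a label learns the smallest holder, which acts as leader. It also learns a relay within distance one of both itself and the leader. Holders send their values to their relays, and each relay forwards one sum per label to the leader. The answers return along the same edges. Each edge carries $O(1)$ numbers per vector. ∎

*Proof of Lemma 3.4.* Call a matrix $M$ a *preconditioner* at scale $\alpha$ if, after a known rescaling, $\varepsilon L_\alpha^{-1}\preceq M\preceq L_\alpha^{-1}$ with $1/\varepsilon=\tilde O(1)$. The iteration
$$f\leftarrow f+M(z-L_\alpha f)$$
then reduces the $L_\alpha$-norm of $f-L_\alpha^{-1}z$ by a factor $1-\varepsilon$. After $O(b/\varepsilon)$ iterations with $z=\alpha\Delta v$, it gives $R_\alpha v$ to any prescribed accuracy $N^{-O(1)}$.

Let $\alpha_i=2^{-i}$. We treat the scales $j=0,\dots,J$ in order. At scale $\alpha_0$, the matrix $\Delta^{-1}$ is a preconditioner. A preconditioner at scale $\alpha_{j-1}$ is also one at scale $\alpha_j$, because $L_{\alpha_j}\preceq L_{\alpha_{j-1}}\preceq2L_{\alpha_j}$.

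On reaching scale $\alpha_j$ we can therefore apply $R_{\alpha_j}$ to fresh sketches. Doing so, and rounding the results to multiples of $1/N$, we generate $m$ families at that scale. They are independent given the earlier scales. Let $\bar M_j$ be the average of their matrices $M(\mathcal F)$.

The matrix Hoeffding inequality [Tro, Theorem 1.3] says the following. The average of $m$ independent, centered, symmetric $2n\times2n$ matrices of norm at most $2$ has an eigenvalue above $\zeta$ with probability at most $2n\,e^{-m\zeta^2/32}$.

Take $\zeta=\gamma/(24(J+1))$ and $m=\lceil b/\zeta^2\rceil=\tilde O(1)$. By (7), the inequality applies to the matrices $L_{\alpha_j}^{1/2}(\mathbb EM(\mathcal F)-M(\mathcal F))L_{\alpha_j}^{1/2}$. With Claim 3.6 we get, except with negligible probability,
$$\bar M_j\succeq\gamma\,\alpha_jL_{\alpha_j}^{-1}\Delta L_{\alpha_j}^{-1}-\zeta L_{\alpha_j}^{-1}.\tag{8}$$

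For any $x\in[0,2]$, there is $i\le j$ with $\alpha_i\le\alpha_j+x\le3\alpha_i$. For this $i$,
$$\frac{\alpha_i}{(\alpha_i+x)^2}\ge\frac1{12(\alpha_j+x)}.$$
Apply this to the eigenvalues $x$ of $\Delta^{1/2}(I-P)\Delta^{-1/2}$, and sum (8) over the scales treated so far. Since $L_{\alpha_i}^{-1}\preceq L_{\alpha_j}^{-1}$ for $i\le j$, we obtain
$$\sum_{i\le j}\bar M_i\succeq\frac\gamma{24}L_{\alpha_j}^{-1}.$$
Replace every family by its version from Claim 3.7. The resulting sum lies between $\Omega(\gamma b^{-3})L_{\alpha_j}^{-1}$ and $2b(j+1)L_{\alpha_j}^{-1}$. It is a preconditioner at scale $\alpha_j$, and these bounds do not deteriorate from one scale to the next. It consists of $\tilde O(1)$ families, so Claim 3.7 gives the stated running times.

It remains to address precision and flags. Every nonzero value of a function in these families is at least $N^{-2}$, so all energies are at least $N^{-O(1)}$. Hence $O(b)$-bit arithmetic performs an iteration to any accuracy $N^{-O(1)}$. The iteration is a contraction, so rounding errors at most add up.

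At the end, each node checks its entry of the residual $z-L_\alpha f$. It flags the vector if this entry exceeds $N^{-c-1}$ in absolute value, or if an overflow occurred. Since $L_\alpha\succeq\alpha I$, an unflagged result is accurate whether or not the setup succeeded. ∎

### 3.4 Multiplication by $P^\lambda$ (Proof of Lemma 3.2)

Flag any vector with $\|v\|_\infty>N^3$. Let $\beta=5b$. If $\lambda<2\beta$, multiply by $P$ directly, $\lambda$ times. Otherwise choose $\alpha=2^{-J}\le1$ with $\beta\le\alpha\lambda\le2\beta$. Define
$$f(x)=\max\{x,0\}^\lambda,\qquad w(x)=\frac{1-x}{1+\alpha-x}.$$

**Claim 3.8.** *There is a polynomial $\Pi$ of degree $O(\beta)$, with coefficients at most $e^{O(\beta)}$ in absolute value, such that $|\Pi(w(x))-f(x)|=O(e^{-\beta/3})$ on $[-1,1]$.*

*Proof.* The map $w$ sends $[-1,1]$ onto $[0,w_0]$, where $w_0=2/(2+\alpha)\in[2/3,1)$. Its inverse is $x(w)=1-\alpha w/(1-w)$. Put $F(w)=x(w)^\lambda$.

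The map $x(w)$ sends the complex circle $|w|=w_0$ to a circle symmetric about the real axis. The real points of that circle are $-1$ and $x(-w_0)\le1+\alpha/2$. Hence $|F|\le e^\beta$ on $|w|=w_0$. By Cauchy's estimate, the $j$th Taylor coefficient of $F$ is at most $e^\beta w_0^{-j}$ in absolute value.

Let $F_d$ be the Taylor polynomial of degree $d=64\beta$. Then
$$|F_d|\le(d+1)e^\beta\ \text{ on }[0,w_0],\qquad|F_d-F|\le3e^\beta(3/4)^d\le e^{-\beta}\ \text{ on }[0,1/2].$$
Let $\chi(w)=\Pr[\mathrm{Bin}(d,w)\le3d/8]$, which is a polynomial of degree at most $d$. By Hoeffding's inequality, $\chi\ge1-e^{-2\beta}$ on $[0,1/4]$ and $\chi\le e^{-2\beta}$ on $[1/2,1]$.

Take $\Pi=\chi F_d$. We have $f(x(w))=F(w)$ for $w\le1/2$, and $f(x(w))\le e^{-\beta/3}$ for $w\ge1/4$. On $[0,1/4]$, $[1/4,1/2]$ and $[1/2,w_0]$, the error is therefore at most
$$e^{-\beta}+e^{-2\beta},\qquad e^{-\beta}+e^{-\beta/3},\qquad(d+1)e^{-\beta}+e^{-\beta/3},$$
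respectively. Both factors of $\Pi$ have coefficients of size at most $e^{O(\beta)}$. ∎

Now let $P$ again refer to $G$, and let $\hat P$ be the transition matrix of the cover. We have $w(\hat P)=I-R_\alpha$. This matrix is self-adjoint with norm at most $1$ in the degree-weighted inner product.

By Claim 3.8, $O(\beta)$ successive applications of Lemma 3.4, with a large enough constant $c$, apply $f(\hat P)$. The entrywise error is $n^{O(1)}N^3e^{-\beta/3}\le1/(2N)$. As $\alpha^{-1/2}\le\sqrt\lambda$, the running time is as required.

The matrix $\hat P$ acts as $P$ on vectors $(v,v)$ and as $-P$ on vectors $(v,-v)$. We thus obtain $f(P)v$ and $f(-P)v$. Finally, $P^\lambda=f(P)+(-1)^\lambda f(-P)$. ∎

## 4 Lower Bound for a Single Walk

This section proves Theorem 1.2. Its notation is independent of Section 3.

**Networks.** A *wiring* is a simple graph $\Gamma$ whose vertices lie in columns $0,\dots,L$. Each edge lies within a column or joins consecutive columns. Alice's input determines only edges within column $0$, and Bob's determines only edges within column $L$. Everything else is fixed. A *wire* is a path with one vertex in each column.

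We turn a wiring into a network for $k$ walks in three steps.

1. Replace each vertex by $100k\ell$ *clones*, and each edge by a complete bipartite graph.
2. Add a *hub* to each column, adjacent to all the clones in that column.
3. Connect the hubs by a fixed *backbone*.

The result is a connected simple graph, to which we give fixed IDs. The sources will be clones of non-isolated vertices in column $0$. A step from such a clone goes to a hub with probability at most $1/(100k\ell)$. Otherwise it projects to a random walk step in $\Gamma$. This gives the following.

**Observation 4.1.** *The $k$ walks in the network can be coupled with independent walks in $\Gamma$ so that, with probability at least $0.99$, they project to these walks for all $\ell$ steps.*

In this section $k=1$ and $L$ is even. The backbone joins every pair of hubs by its own path of length $d=\lfloor(D-1)/2\rfloor\ge D/4$. The diameter is at most $d+2\max\{1,\lfloor d/2\rfloor\}\le D$. This backbone has a large bandwidth, and we use only its delay.

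**Lemma 4.2.** *If $T<L/2$, Alice and Bob can simulate a $T$-round algorithm on this network by a public-coin protocol with $O(T/D+1)$ messages and $O(L^3\log n)$ bits. The transcript names the reported destination.*

**A query problem.** Fix powers of two $K\in[100\ell,200\ell)$ and $m\in[\ell^5,2\ell^5)$. Take $Km$ vertices, including a source $s$, and give each four *ports*. Identify the ports with $\{0,1\}^w$, where $2^w=4Km$. Generate a 4-regular multigraph $\mathcal H$ as follows.

1. Split the vertices uniformly at random into $K$ layers of size $m$, indexed by $\mathbb Z_K$, with $s$ in layer $0$.
2. At each vertex, choose a uniformly random pair of ports to point *up*. The other two point *down*.
3. For each $i$, match the up ports of layer $i$ to the down ports of layer $i+1$ uniformly at random.

Let $\pi(a)$ be the port matched to $a$. A *query* at $a$ returns $\pi(a)$. Layers and directions are not revealed. Let $|v|$ be the cyclic distance from the layer of $v$ to layer $0$. Call $v$ *$M$-far* if $M\le|v|\le\ell$.

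**Lemma 4.3.** *Suppose a randomized algorithm makes at most $Q\le m/10$ queries, in $r$ adaptive batches, and outputs a vertex. Over the choice of $\mathcal H$ and its own coins, the output is $M$-far with probability at most*
$$\frac{2\ell+1}K+\frac{2r}{M^2}+O\Big(\frac{(Q+1)^2}m\Big).$$

**From queries to communication.** Encode $\pi$ by the $\nu=w2^w$ bits $z_{a,j}=\pi(a)_j$. For each pair $(a,j)$, give Alice $X_{a,j}\in\{0,1\}^g$ and Bob $Y_{a,j}\in\{0,1\}^g$. We say that $(X,Y)$ *encodes* $z$ if $\langle X_{a,j},Y_{a,j}\rangle=z_{a,j}\pmod2$ for all $(a,j)$.

**Lemma 4.4.** *There is a wiring $\Gamma(X,Y)$ with $O(2^{2w+g}L)$ vertices, and a fixed map assigning to each vertex an* owner *among the vertices of $\mathcal H$, with the following property. If $(X,Y)$ encodes $\pi$, the component of $s$ is $\mathcal H$ with every edge replaced by a path of length $\Lambda=2w(2L+3)+3$. Every vertex on such a path is owned by one of the path's ends.*

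We use the following theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi. We state it for the inner product function, whose discrepancy is at most $2^{-g/2}$.

**Theorem 4.5** ([CFK+, Theorem 5.1]). *There is a constant $c$ such that the following holds for $\nu\ge2$ and $g\ge c\log\nu$. Consider a public-coin protocol on inputs $X,Y\in(\{0,1\}^g)^\nu$ with $r$ rounds and $C\le2g\nu$ bits. There is a randomized algorithm that, for every $z\in\{0,1\}^\nu$, queries $O(C/g+1)$ bits of $z$ in $r$ batches and outputs a transcript. Its output is within total variation distance $2^{-\Omega(g)}$ of the protocol's transcript on a uniformly random pair encoding $z$.*

*Proof of Theorem 1.2.* Let $g=\lceil c\log\nu\rceil$, and let
$$L=2\big\lfloor c_0(\ell D)^{1/3}/\log\ell\big\rfloor$$
for a small constant $c_0>0$. Both $w$ and $g$ are $\Theta(\log\ell)$. So the networks built from Lemma 4.4 have $n=\ell^{\Theta(1)}$ nodes.

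Put $M=\sqrt\ell/(10\Lambda)-1$. We have $\Lambda=O(c_0(\ell D)^{1/3})$ and $D\le\sqrt\ell$. For small $c_0$ it follows that
$$M=\Omega\big(\ell^{1/6}D^{-1/3}/c_0\big).$$

Suppose $(X,Y)$ encodes $\pi$. Every vertex of the subdivided graph has equally many edges leading up and down. The signed displacement $S_\ell$ of a walk from $s$ is therefore exactly that of a simple random walk on $\mathbb Z$. By the central limit theorem, $|S_\ell|\ge\sqrt\ell/10$ with probability at least $0.9$ for large $\ell$. The owner of the destination lies in layer $\lfloor S_\ell/\Lambda\rfloor$ or $\lceil S_\ell/\Lambda\rceil$, so in this event it is $M$-far.

Suppose an approximate algorithm takes $T<L/2$ rounds. By Observation 4.1 and Lemma 4.2, there is a protocol whose transcript identifies an $M$-far vertex with probability at least $0.9-0.01-0.1=0.79$. It uses $r=O(\ell^{1/3}D^{-2/3})$ messages and $C=O(\ell^2)\le2g\nu$ bits.

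Apply Theorem 4.5, answering each bit query by a query to $\pi$. We obtain an algorithm with $Q=O(\ell^2)$ queries in $r$ batches that finds an $M$-far vertex with probability $0.79-o(1)$. Lemma 4.3 bounds this probability by
$$0.03+O(c_0^2)+O(1/\ell).$$
This is a contradiction for small $c_0$ and large $\ell$. Hence $T\ge L/2$. ∎

### 4.1 Simulation (Proof of Lemma 4.2)

The public coins supply all the randomness of the algorithm. After round $t$, Alice will know the states of the clones and hubs in columns $0,\dots,L-1-t$. Bob will know those in columns $t+1,\dots,L$. This holds for $t=0$.

Make Alice *responsible* for columns up to $L/2$, and Bob for the others. As $T<L/2$, the invariant always covers the columns for which a player is responsible.

After each of the rounds $t=0,d,2d,\dots$, the players exchange all previously unreported messages that their hubs send into the backbone in rounds up to $t+1$. These messages are determined by states they already know.

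Consider what a hub receives in round $t'$ along the path from another hub. The interior nodes of this path have no input. The message is thus determined by the coins, the receiving hub's earlier messages, and the other hub's messages in rounds up to $t'-d+1$. For $t'\le t+d$, the last of these have been exchanged.

All other messages entering a column come from that column or an adjacent one. Both players can therefore maintain the invariant for $d$ more rounds.

There are $O(T/d+1)$ exchanges, containing $O(L^2)$ network messages per simulated round. At the end, each player reports the destination output in their own columns, or reports that there is no unique one. ∎

### 4.2 Hidden Directions (Proof of Lemma 4.3)

We expose $\mathcal H$ gradually. A vertex is *seen* once its layer is exposed, and a port is *used* once its direction and partner are exposed. Initially only $s$ is seen. The algorithm learns only the partners.

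At the start of a batch, every unseen vertex with a queried port becomes seen and is called a *root*. We then process the queried ports one at a time. For each unused one, we expose its direction and then its partner. This also determines the partner's layer and direction. At the end, if the output vertex is unseen, it becomes a root.

At most $2Q+2$ vertices are ever seen. Conditional on the history, the following hold.

1. The layer of a new root is within total variation distance $O((Q+1)/m)$ of uniform. Its probabilities are proportional to the numbers of unseen vertices in the layers.
2. At a seen vertex, the remaining directions are assigned uniformly to the unused ports. This follows by symmetry among those ports.
3. Given the direction of a queried port, its partner belongs to a seen vertex with probability $O((Q+1)/m)$. Indeed, even given all layers and directions, the partner is uniform among at least $2m-Q$ ports. If it belongs to an unseen vertex, then by symmetry it is uniform among all ports of unseen vertices.

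Consider an ideal process in which roots get independent uniform layers, directions follow rule 2, and each partner is a uniform port of an unseen vertex. The real and ideal processes can be coupled to agree except with probability $O((Q+1)^2/m)$.

In the ideal process, the answers are independent of the directions and of the roots' layers. Condition on the answers and on the algorithm's coins. This fixes the output $v$ and the exposed edges, which form a forest.

If $v$ is outside the tree of $s$, its layer is uniform. It is then $M$-far with probability at most $(2\ell+1)/K$.

Otherwise, the path from $s$ to $v$ has at most $r$ edges, because a batch increases the depth of a tree by at most one. Let $\epsilon_1,\epsilon_2,\ldots\in\{-1,1\}$ be the directions of these edges. After the path enters a vertex, two of the three remaining ports continue in the same direction and one reverses it. Thus the $\epsilon_i$ form a Markov chain with $\mathbb E[\epsilon_i\epsilon_j]=3^{-|i-j|}$. It follows that
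$$\mathbb E|v|^2\le\mathbb E\Big(\sum_i\epsilon_i\Big)^2\le2r.$$
Markov's inequality gives $\Pr[|v|\ge M]\le2r/M^2$. ∎

### 4.3 The Wiring (Proof of Lemma 4.4)

Column $0$ contains the vertices of $\mathcal H$. It also contains a vertex $[a,\tau]$ for each port $a$ and each binary string $\tau$ of length at most $w$. Join each vertex of $\mathcal H$ to $[a,\varnothing]$ for each of its ports $a$. Join $[a,a']$ to $[a',a]$ for all distinct ports $a,a'$.

For each port $a$, each $\tau$ of length $j-1<w$, and each $x\in\{0,1\}^g$, add three wires named $(a,\tau,x,*)$, $(a,\tau,x,0)$ and $(a,\tau,x,1)$. The inputs determine the remaining edges.

- For every $x$, Bob joins the right end of $(a,\tau,x,*)$ to the right end of $(a,\tau,x,\langle x,Y_{a,j}\rangle\bmod2)$.
- For $x=X_{a,j}$ only, Alice joins $[a,\tau]$, $[a,\tau0]$ and $[a,\tau1]$ to the left ends of $(a,\tau,x,*)$, $(a,\tau,x,0)$ and $(a,\tau,x,1)$, respectively.

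Each vertex of $\mathcal H$ owns itself and all vertices and wires whose names begin with one of its ports.

If $(X,Y)$ encodes $\pi$, then $[a,\tau]$ is joined to $[a,\tau z_{a,j}]$ by a path of length $2L+3$. Following these paths from $[a,\varnothing]$ spells out $\pi(a)$ and leads to $[a,\pi(a)]$. A fixed edge continues to $[\pi(a),a]$. Since $\pi(\pi(a))=a$, the paths of port $\pi(a)$ lead from there to $[\pi(a),\varnothing]$.

All vertices on this route have degree two. Together with the two edges at its ends, it is a path of length $2w(2L+3)+3$ between the vertices holding $a$ and $\pi(a)$. ∎

## 5 Variations

### 5.1 Lower Bound for $k$ Walks (Proof of Theorem 1.3)

Let $L+1$ be the largest power of two not exceeding $(k\ell)^{1/3}/100$. Let $r=\lfloor\ell/(1000(L+1)^2)\rfloor$. Since $k\le\sqrt\ell$, we have $kr\ge(k\ell)^{1/3}$.

Alice and Bob hold sets $A,B\subseteq[k]\times[r]$. Deciding whether the sets intersect, with error at most $1/3$, takes $\Omega(kr)$ bits even with public coins [Raz].

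Column $0$ of the wiring contains sources $s_1,\dots,s_k$, each with one pendant neighbor. For each $(j,i)\in[k]\times[r]$ there is a wire, and there is a star with $100\ell$ leaves in column $L$. Alice joins $s_j$ to the left end of wire $(j,i)$ if $(j,i)\in A$. Bob joins its right end to the center of its star if $(j,i)\in B$.

The backbone is a complete binary tree whose leaves are the hubs, in order. The diameter is at most $2\log(L+1)+2\le\log\ell$.

If the sets are disjoint, no walk in $\Gamma$ reaches a star. Suppose instead that $(j,i)\in A\cap B$. Until it reaches a center, the walk from $s_j$ moves in a tree with at most $r(L+2)+1$ edges. This tree contains a center at distance $L+2$ from $s_j$. By the commute time identity, the expected time to reach a center is at most
$$2\big(r(L+2)+1\big)(L+2)\le\ell/100 .$$
So the walk reaches a center within $\ell$ steps with probability at least $0.99$. It then leaves that star by time $\ell$ with probability at most $0.01$.

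By Observation 4.1, testing whether an approximate algorithm reports a destination in a star decides the problem with error at most $0.13$. Bob can perform this test for $k$-RW-DoS, and Alice can for $k$-RW-SoD.

For $T<L/2$, the players simulate the algorithm as in [DHK+]. After round $t$, Alice tracks columns up to $L-1-t$ and all ancestors of their hubs. Bob does the same for columns from $t+1$ on.

To simulate round $t$, Alice lacks only the messages from previously untracked children of her tree nodes. There is at most one such child per level. All hubs below it have index greater than $L-t$, so Bob knows its state and can send its message. The same holds with the roles exchanged.

The total communication is $O((T+1)\log^2n)$ bits. Hence $T=\Omega(\min\{L,kr/\log^2n\})=\Omega((k\ell)^{1/3}/\log^2n)$. ∎

### 5.2 Regenerating the Entire Walk

**Proposition 5.1.** *For all sufficiently large $\ell$, there is a tree of diameter three with $n=\Theta(\sqrt\ell)$ nodes on which every approximate algorithm for $1$-RW-pos with private randomness needs $\Omega(\sqrt\ell/\log n)$ rounds.*

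*Proof.* Join the centers of two stars with $m=\lceil\sqrt\ell\rceil$ leaves each, and start the walk at a center. Let $I_1$ be the set of times claimed by nodes of the left star. Let $I_2$ be the set of times not claimed by nodes of the right star. Then $I_1=I_2$ with probability at least $0.9$.

Given the transcript of the central edge, $I_1$ and $I_2$ are independent. So $I_1$ equals its most likely value given the transcript with probability at least $0.9$. For a $T$-round algorithm there are $2^{O(T\log n)}$ such values. For a true walk, the set of times spent on the left is one of them with probability at least $0.8$.

Each value prescribes, for at least $\ell/2$ steps taken from a center, whether the step crosses the central edge. It therefore has probability at most $(m/(m+1))^{\ell/2}=2^{-\Omega(\sqrt\ell)}$. Hence $T\log n=\Omega(\sqrt\ell)$. ∎

## 6 Concluding Remarks

On simple graphs of polynomial size, the worst-case cost of sampling one random walk destination is polylogarithmic at diameter two and $\tilde\Theta((\ell D)^{1/3})$ for $3\le D\le\sqrt\ell$. We make no optimality claim for Theorem 1.1 when $D$ or $k$ exceeds $\sqrt\ell$.

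Three questions remain. First, the graphs in Theorem 1.2 have size a large power of $\ell$, and the complexity as a joint function of $n$, $\ell$ and $D$ is open. Second, Theorem 1.3 needs logarithmic diameter, so we have not determined the dependence on $k$ at constant diameter. Third, our algorithm makes free use of local computation and hides a large power of $\log n$. A practical algorithm with the same exponent would be of interest.
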